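# Gumbel Convergence for the Hausdorff Distance from Uniform Random Samples on Self-Similar Sets: A Diophantine Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent uniform points on a strongly separated self-similar set $\mathbb M\subset\mathbb R^d$, with dimension $b$ and contraction ratios $r_1,\dots,r_m$. We prove that the Hausdorff distance from the sample to $\mathbb M$ is asymptotically Gumbel as soon as
$$\sqrt q\,\max_i \operatorname{dist}\big(q\ln r_i/\ln r_1,\ \mathbb Z\big)\to\infty\qquad(q\to\infty,\ q\in\mathbb N).$$
When $b<1$, and in particular on the line, this condition is also *necessary* for the existence of any nondegenerate limit law, under any centering and scaling, and we compute the normalizing sequences. In this range there is never a limit law with two or three maps, while with four or more the Gumbel law holds for almost every choice of ratios.

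**2020 Mathematics Subject Classification:** 60D05, 60G70, 28A80, 60K05, 11J13.

## 1. Introduction

A confidence set for the support $\mathbb M$ of a distribution is commonly built by placing a ball around each point of an i.i.d. sample $\mathbb X_n=\{X_1,\dots,X_n\}$ [5]. To calibrate the radius, one needs the asymptotic law of the Hausdorff distance
$$R_n=d_H(\mathbb X_n,\mathbb M)=\max_{x\in\mathbb M}\min_{1\le i\le n}\|x-X_i\|.$$

For uniform samples on smooth supports this law is known. Janson [8] proved that, on a closed $b$-dimensional manifold, $anR_n^b-\ln n-(b-1)\ln\ln n$ has a limit of Gumbel type for an explicit constant $a$. Penrose [15] and Penrose and Yang [16] treated supports with boundary.

On fractal supports the results are coarser. Reznikov and Saff [17] showed that $R_n$ has order $(\ln n/n)^{1/b}$ on Ahlfors $b$-regular sets. They pointed to the nonexistence of densities as the obstacle to sharper asymptotics on the Cantor set. Aldous [1] studied the concentration of cover times in general compact spaces, and Jurga and Morris [9] estimated the expected cover time of the chaos game.

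Louhichi [13] recently studied Gumbel limits for the distance from a sample to a maximal packing, as a way of bounding the law of $R_n$. She assumes that $\mathbb P(X\in B(x,\varepsilon))=a\varepsilon^b+O(\varepsilon^{b+\alpha})$, and suggests that non-integer values of $b$ might bring fractals within reach. However, by Marstrand's theorem [14, Theorem 14.10], such an expansion forces $b$ to be an integer. The fractal question therefore needs another approach, and we use no result of [13].

We answer this question completely for strongly separated self-similar sets of dimension less than one. In every dimension, we obtain the Gumbel law for almost all ratios once there are at least four maps. Since Lalley's work [10], one expects convergence on nonlattice sets and oscillation on lattice sets. This expectation fails here: no Cantor set of this kind on the line with two or three pieces has a limit law, whether it is lattice or not.

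The threshold has a simple explanation. Put $s=\ln(1/R_n)$, which is of order $\ln n$. Gumbel fluctuations change $s$ by an amount of order $1/s$. The logarithms of the sizes of typical pieces of $\mathbb M$ take at most about $s^{(m-1)/2}$ values in $[s,s+1]$. These values can look continuous at resolution $1/s$ only if $m>3$.

Our starting point is a renewal equation in the manner of [10]. We combine it with a ratio limit theorem for the probability of a hole, which replaces the missing density, and with a renewal theorem for windows of length $1/s$, proved by Stone's method [20]. Diophantine conditions are known to govern *error terms* in renewal theory, limit theorems and fractal geometry [2, 3, 4, 11, 12]. Here such a condition decides whether a limit exists.

Section 2 gives the assumptions, Section 3 the results, Section 4 the examples and Section 5 the proofs.

Throughout, $B(x,r)$ is the **open** ball and $\Lambda(u)=\exp(-e^{-u})$. The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

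## 2. Notation and assumptions

Let $S_1,\dots,S_m$, $m\ge2$, be similarities of $\mathbb R^d$ with ratios $r_i\in(0,1)$. Let $\mathbb M$ be the nonempty compact set with $\mathbb M=\bigcup_iS_i\mathbb M$. We always assume *strong separation*:
$$\Delta:=\min_{i\ne j}\operatorname{dist}(S_i\mathbb M,S_j\mathbb M)>0 .$$
The dimension $b$ solves $\sum_i r_i^b=1$, and $b<1$ when $d=1$. Put
$$p_i=r_i^b,\qquad \ell_i=-\ln r_i,\qquad \chi=\sum_ip_i\ell_i .$$
For a possibly empty word $v=v_1\cdots v_k$, let $S_v=S_{v_1}\circ\dots\circ S_{v_k}$, with ratio $r_v$. Write $p_v=r_v^b$ and $\ell_v=-\ln r_v$, and call $\mathbb M_v=S_v\mathbb M$ a cylinder.

The $X_i$ have the uniform law $\mu$, that is, the normalized $b$-dimensional Hausdorff measure on $\mathbb M$. Thus $\mu(S_vA)=p_v\mu(A)$ for Borel $A\subset\mathbb M$. Let $a$ and $a'$ be the infimum and supremum of
$$r^{-b}\mu(B(x,r)),\qquad x\in\mathbb M,\quad 0<r\le\Delta .$$
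Then $0<a\le a'<\infty$ [7]. In particular, $\mu$ satisfies the $(a,b)$-standard assumption of set estimation.

The system is *lattice* if every $\ell_i/\ell_1$ is rational. For $q\in\mathbb Z$ put $\delta(q)=\max_i\operatorname{dist}(q\ell_i/\ell_1,\mathbb Z)$. Our main assumption is
$$(\mathcal D)\qquad\qquad \sqrt q\;\delta(q)\to\infty\quad\text{as }q\to+\infty .$$
It implies $\delta(q)>0$ for all $q\geq1$, so it excludes the lattice case.

**Definition 2.1.** A set $A=\mathbb M\cap B(x,\rho)$, with $x\in\mathbb M$ and $0<\rho\le\Delta$, is *critical* if $\mu(A)=a\rho^b$. Its radius $\rho_A=\rho$ is then determined by $A$. It is *primitive* if $\rho_A>r_i\Delta$, where $i$ is the index with $A\subset\mathbb M_i$.

**Lemma 2.2.** *Let $b<1$ and $\eta=2^{-1/(1-b)}$. If $A=\mathbb M\cap B(x,\rho)$ is critical, then $\|z-x\|\le(1-\eta)\rho$ for all $z\in A$. Hence $\operatorname{dist}(A,\mathbb M\setminus A)\ge\eta\rho_A$, and there are finitely many primitive critical sets.*

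**Proof of Lemma 2.2.** Write $\|z-x\|=(1-h)\rho$. As $\eta<1/2$, we may assume $0<h<1/2$. The balls $B(x,(1-2h)\rho)$ and $B(z,h\rho)$ are disjoint and lie in $B(x,\rho)$. Therefore
$$1\ge(1-2h)^b+h^b\ge1-2h+h^b,$$
which gives $h\ge\eta$. It follows that every primitive critical set is a union of cylinders of one fixed generation. ∎

Primitive critical sets exist (see Section 5). For $b<1$ we put
$$\kappa=\frac1{b\chi}\sum_{A\text{ primitive}}\mu(A).$$

## 3. Results

We begin with two propositions. The first needs no arithmetic assumption.

**Proposition 3.1.** *If $(R_n-\beta_n')/\alpha_n'$ has a nondegenerate limit law for some $\alpha_n'>0$ and $\beta_n'\in\mathbb R$, then this law is of Gumbel type. Moreover, in the nonlattice case one always has $anR_n^b/\ln n\to1$ in probability.*

Let $U$ be the measure that puts mass $p_v$ at $\ell_v$ for each word $v$. It is the renewal measure of the random walk whose steps equal $\ell_i$ with probability $p_i$.

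**Proposition 3.2.** *Assume $(\mathcal D)$ and fix $\varepsilon,L>0$. As $s\to\infty$, we have $U(I)\sim|I|/\chi$ uniformly over intervals $I\subset[s-L,s+L]$ of length $|I|=\varepsilon/s$.*

Our main results are the next two theorems. The first holds for all $b$ and $d$.

**Theorem 3.3.** *Assume $(\mathcal D)$. There is a sequence $c_n\sim\ln n$ such that $anR_n^b-c_n$ converges in law to $\Lambda$. Consequently, with*
$$\alpha_n=\frac{(\ln n)^{1/b-1}}{b\,(an)^{1/b}},\qquad\beta_n=\Big(\frac{c_n}{an}\Big)^{1/b},$$
*we have, for every $u\in\mathbb R$,*
$$\lim_{n\to\infty}\mathbb P\Big(\mathbb M\subset\bigcup_{i=1}^nB(X_i,\alpha_nu+\beta_n)\Big)=\exp(-e^{-u}).$$

**Theorem 3.4.** *Let $b<1$. The following are equivalent.*

1. *For some $\alpha_n'>0$ and $\beta_n'\in\mathbb R$, the sequence $(R_n-\beta_n')/\alpha_n'$ has a nondegenerate limit law.*
2. *Assumption $(\mathcal D)$ holds.*
3. *For every $u\in\mathbb R$,*
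$$\lim_{n\to\infty}\mathbb P\big(anR_n^b-\ln n+2\ln\ln n-\ln\kappa\le u\big)=\exp(-e^{-u}).$$

**Corollary 3.5.** *Let $k$ be the dimension of the $\mathbb Q$-span of $\ell_1,\dots,\ell_m$.*

1. *If $b<1$ and $k\le3$, in particular if there are at most three distinct ratios, then no centering and scaling gives $R_n$ a nondegenerate limit law.*
2. *If $m\ge4$, then for Lebesgue almost every $(r_1,\dots,r_m)$ the Gumbel law holds on every strongly separated self-similar set with these ratios.*
3. *The Gumbel law holds whenever $k\ge4$ and all $\ell_i/\ell_1$ are algebraic.*

**Remark.** The centering in Theorem 3.4 has second term $-2\ln\ln n$ for every $b<1$. It is not the continuation of the term $(b-1)\ln\ln n$ found on manifolds. We do not claim that $(\mathcal D)$ is necessary when $b\ge1$, since our proof of necessity rests on Lemma 2.2.

## 4. Examples

### 4.1. Cantor sets with two pieces

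There is no limit law on the middle-third Cantor set. The set generated by $x/2$ and $(x+2)/3$ is nonlattice, so there $anR_n^b/\ln n\to1$ in probability. By Corollary 3.5, it has no limit law either.

### 4.2. Cantor sets with equal gaps

Let the $S_i$ be increasing maps of $\mathbb R$. Suppose the intervals $S_i[0,1]$ run in order from $0$ to $1$, separated by equal gaps $\Delta$, and that $r_1<r_i\le\Delta$ for $i\ge2$. We claim that
$$a=\Big(\frac{r_1}{r_1+\Delta}\Big)^b,\qquad\kappa=\frac{r_1^b}{b\chi}.\tag{4.1}$$
(Minimal densities of linear Cantor sets are studied in general in [6].)

For a nonempty word $v$, the ball $B(S_v(0),r_v(r_1+\Delta))$ cuts out $\mathbb M_{v1}$. So $a$ is at most the stated value, and $r_i^b\ge a(r_i+\Delta)^b$ for all $i$.

Suppose a critical set is not a cylinder, and rescale the smallest cylinder containing it to $\mathbb M$. We obtain a set $A'=\mathbb M\cap B(x,\rho)$ of mass $a\rho^b$ that meets two of the $\mathbb M_i$ and misses $0$ or $1$, say $1$. Since $\rho>\Delta$, it contains the whole piece in which $x$ lies.

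The interval $[x,x+\rho)$ is covered by the intervals of pieces contained in $A'$, each with the gap after it, and possibly by an initial segment of the next piece. Each of these parts has mass at least $a(\text{length})^b$. If there are two or more parts, strict subadditivity gives $\mu(A')>a\rho^b$. If there is one, the additional mass of $A'$ in another piece gives the same contradiction.

Every critical set is therefore a cylinder $\mathbb M_{vi}$. Its ball misses an adjacent cylinder, so its radius is at most $r_v(r_i+\Delta)$. This forces $i=1$ and the stated value of $a$. The primitive critical sets are $\mathbb M_{11},\dots,\mathbb M_{m1}$, which proves (4.1).

For instance, take $m=4$ and $r_i=7^{-2^{(4-i)/4}}$. By Corollary 3.5(3), the limit in Theorem 3.4(3) holds, with the constants (4.1).

### 4.3. Planar dusts

Place squares of sides $r_1,\dots,r_4<1/2$ in the corners of the unit square, and iterate. The dimension ranges over $(0,2)$. The Gumbel law holds for almost every choice of the four sides.

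## 5. Proofs

Dilations change neither $anR_n^b$ nor $\kappa$, so we take $\Delta=1$. We also replace $\mathbb R^d$ by the affine hull of $\mathbb M$, which every $S_i$ preserves. Write $r_{\min}=\min_ir_i$ and $p_{\min}=r_{\min}^b$. Note that $U$ is uniformly bounded on unit intervals.

For $r=e^{-s}\le1$, a *cell* is a cylinder $\mathbb M_{vi}$ with $r_vr_i<r\le r_v$. The cells partition $\mathbb M$, and their number lies between $r^{-b}$ and $Cr^{-b}$. Distinct cells are at distance at least $r$.

The map $S_v^{-1}$ sends a ball of radius $r$ centered in the cell $\mathbb M_{vi}$ to a ball of radius in $(r_i,1]$ centered in $\mathbb M_i$. It preserves the ratio $\text{mass}/\text{radius}^b$. Conversely, every $S_v$ preserves this ratio for balls of radius at most $1$ centered in $\mathbb M$. Hence $a$ is the infimum of a lower semicontinuous function on $\mathbb M\times[r_{\min},1]$, and is attained. Also, the critical sets are exactly the sets $S_vA$ with $A$ primitive, and this representation is unique.

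Consider a Poisson process of intensity $t\mu$, and call a set *vacant* if it contains none of its points. Let $F_t(r)$ be the probability that no ball $B(x,r)$ with $x\in\mathbb M$ is vacant, and put $\Psi(t,r)=-\ln F_t(r)$. The function $\Psi$ is nonincreasing in $r$, and decreases continuously from $\infty$ to $0$ in $t$.

For $\sigma\in[0,\ell_i]$ and $\rho=e^{-\sigma}$, let $g_i(y,\sigma)$ be the probability that, at intensity $t=y\rho^{-b}$, some $B(x,\rho)$ with $x\in\mathbb M_i$ is vacant. Put
$$\phi_i(y,\sigma)=-e^{-b\sigma}\ln(1-g_i(y,\sigma)),\qquad f(y,s)=e^{-bs}\Psi(ye^{bs},e^{-s}).$$
Distinct cells are independent, so rescaling each cell gives the exact identity
$$f(y,s)=\sum_{i=1}^m\int_{(s-\ell_i,s]}\phi_i(y,s-z)\,U(dz),\qquad s\ge0.\tag{5.1}$$
Counting cells also gives $f(y,s)\ge e^{-a'y}$. Finally, put
$$\theta_i(\sigma)=\min_{x\in\mathbb M_i}e^{b\sigma}\mu(B(x,e^{-\sigma})),\qquad\theta(s)=\min_{x\in\mathbb M}e^{bs}\mu(B(x,e^{-s}))\in[a,a'].$$

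### 5.1. Proof of Proposition 3.1

We need three lemmas.

**Lemma 5.1.** *(i) Spheres are $\mu$-null, so $\mu(B(x,\rho))$ is continuous in $(x,\rho)$.*

*(ii) For each $\varepsilon'>0$ there is $\varepsilon>0$ with the following property. Let $B$ be a ball centered in $\mathbb M$ with radius in $[r_{\min},1]$. Then the balls $B'$ with $\mu(B\setminus B')\le\varepsilon$ all contain a common set of measure at least $\mu(B)-\varepsilon'$.*

*Proof.* We first show that $\mathbb M$ meets the interior of its convex hull. Call a subset of $\mathbb M$ *flat* if it lies in a supporting hyperplane of $\mathbb M$. If the claim fails, all singletons are flat.

Suppose all sets of at most $j$ points are flat. Take $z_1,\dots,z_j\in\mathbb M$ and a nonempty word $v$. Write $S_v(x)=\xi+r_vO(x-\xi)$, with $\xi\in\mathbb M$ and $O$ orthogonal. The set $\{S_v^kz_1,\dots,S_v^kz_j\}$ is flat, so $z_1,\dots,z_j$ lie in a supporting hyperplane of $S_v^{-k}\mathbb M$. These sets increase with $k$. By compactness, some unit vector $e$ satisfies
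$$e\cdot z_1=\dots=e\cdot z_j\ge e\cdot x\qquad\text{for all }x\in\textstyle\bigcup_{k\geq0}S_v^{-k}\mathbb M .$$
Taking $x=S_v^{-k}z_1$ gives $e\cdot O^{-k}(z_1-\xi)\le r_v^k\,e\cdot(z_1-\xi)$. Letting $k\to\infty$ along a sequence with $O^{-k}\to I$, we get $e\cdot z_1\le e\cdot\xi$. Hence $\{z_1,\dots,z_j,\xi\}$ is flat. The fixed points $\xi$ are dense in $\mathbb M$, so all sets of $j+1$ points are flat. By induction all sets of $d+1$ points are flat, which is impossible since $\mathbb M$ spans $\mathbb R^d$.

Thus some cylinder $\mathbb M_{v_0}$ lies in the interior of the convex hull. For $k$ large, every convex set meeting all cylinders of generation $k$ contains $\mathbb M_{v_0}$ in its interior. Put $\varepsilon_0=\min(p_{v_0},p_{\min}^k)$. By scaling, for every open or closed ball $B'$ and every word $v$,
$$\mu(\mathbb M_v\setminus B')<\varepsilon_0p_v\quad\Longrightarrow\quad\mathbb M_{vv_0}\subset\operatorname{int}B'.\tag{5.2}$$

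If $\mu(\partial B')>0$, martingale convergence gives a word $v$ with $\mu(\mathbb M_v\setminus\partial B')<\varepsilon_0p_v$. By (5.2) for the closed ball, $\mathbb M_{vv_0}$ misses $\partial B'$. Since $p_{vv_0}\ge\varepsilon_0p_v$, this is a contradiction, and (i) follows.

By (i) and compactness there is $L_0$, independent of $B$, such that the cylinders of generation $L_0$ inside $B$ carry all but $\varepsilon'/2$ of $\mu(B)$. The letters of a $\mu$-random point are i.i.d. So for some $L_1$, the sets $\mathbb M_{vv_0}$ with $L_0\le|v|\le L_1$ cover $\mathbb M$ up to measure $\varepsilon'/2$. Take $\varepsilon<\varepsilon_0p_{\min}^{L_1}$. By (5.2), those of these sets for which $\mathbb M_v\subset B$ lie in every $B'$. This proves (ii). ∎

**Lemma 5.2.** *As $y\to\infty$, uniformly in $\sigma\in[0,\ell_i]$ and bounded $h$,*
$$\ln\phi_i(y,\sigma)=-y(\theta_i(\sigma)+o(1)),\qquad\phi_i(y+h,\sigma)\sim e^{-h\theta_i(\sigma)}\phi_i(y,\sigma).$$

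*Proof.* It suffices to prove this for $g_i$ and $h\ge0$. Put $\rho=e^{-\sigma}$, $t=y\rho^{-b}$ and $\lambda_0=\theta_i(\sigma)\rho^b$. Let $V$ be the set of $x\in\mathbb M_i$ for which $B(x,\rho)$ is vacant.

Given $\varepsilon>0$, choose $\zeta>0$ so that reducing the radius by $2\zeta$ removes mass at most $\varepsilon/2$ from any of the balls considered. Fix a finite $\zeta$-net of $\mathbb M$. If $x,x'\in V$ have nearest net points $z,z'$, then $B(z,\rho-\zeta)\cup B(z',\rho-\zeta)$ is vacant and contains $B(x,\rho-2\zeta)\cup B(x',\rho-2\zeta)$. Hence, for all $\lambda$,
$$\mathbb P\big(\exists\,x,x'\in V:\ \mu(B(x,\rho)\cup B(x',\rho))\ge\lambda\big)\le C_\varepsilon e^{-t(\lambda-\varepsilon)}.\tag{5.3}$$
The case $\lambda=\lambda_0$, together with $g_i\ge e^{-t\lambda_0}$, gives the first assertion.

Now take $\lambda=\lambda_0+2\varepsilon$. Conditionally on $V\ne\emptyset$, with probability tending to one, all the unions in (5.3) have mass below $\lambda_0+2\varepsilon$. Then $\mu(B(x,\rho)\setminus B(x',\rho))\le2\varepsilon$ for all $x,x'\in V$. By Lemma 5.1(ii), the vacant balls contain a common set of mass at least $\lambda_0-\varepsilon'$, where $\varepsilon'\to0$ as $\varepsilon\to0$.

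Add an independent Poisson process of intensity $h\rho^{-b}\mu$. Some ball stays vacant if one chosen vacant ball receives no point. None stays vacant if the common set receives a point. The conditional probability that a vacant ball remains therefore lies between
$$e^{-h\rho^{-b}(\lambda_0+2\varepsilon)}\quad\text{and}\quad e^{-h\rho^{-b}(\lambda_0-\varepsilon')}.$$
Let $y\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 5.3.** *As $y,s\to\infty$, uniformly in bounded $h$,*
$$\ln f(y,s)=-y(\theta(s)+o(1)),\qquad f(y+h,s)\sim e^{-h\theta(s)}f(y,s).$$
*In the nonlattice case, $\theta(s)\to a$.*

*Proof.* The number $\theta(s)$ is the least value of $\theta_i(s-z)$ over the pairs $(i,z)$ charged in (5.1). These pairs have bounded total mass.

By Blackwell's renewal theorem, the pairs with $\theta_i(s-z)\le\theta(s)+\varepsilon$ have mass at least $c_\varepsilon>0$ for large $s$. Indeed, in the lattice case the minimizing atom has mass bounded below. In the nonlattice case these pairs include an interval of fixed length, since $\theta_i$ is uniformly continuous.

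Lemma 5.2 now gives the first assertion. It also shows that the pairs with $\theta_i(s-z)>\theta(s)+2\varepsilon$ contribute a vanishing fraction of both $f(y,s)$ and $f(y+h,s)$. Applying Lemma 5.2 to the other pairs and letting $\varepsilon\to0$ gives the second assertion.

Finally, $a=\min_i\min_\sigma\theta_i(\sigma)$, and in the nonlattice case the charged values of $s-z$ become dense in $[0,\ell_i]$. ∎

We return to the proposition. Suppose $t\to\infty$ while $\Psi(t,e^{-s})$ stays bounded away from $0$ and $\infty$. Then $s\to\infty$. Also $y=te^{-bs}\to\infty$, because $f\ge e^{-a'y}$. Lemma 5.3 gives
$$y\,\theta(s)\sim bs\sim\ln t.\tag{5.4}$$
If $\ln t\cdot\ln(t'/t)\to x$, the same lemma then gives $\Psi(t',e^{-s})\sim e^{-x}\Psi(t,e^{-s})$. We deduce that, for such $t'$,
$$\sup_{r>0}\big|F_{t'}(r)-F_t(r)^{e^{-x}}\big|\to0.\tag{5.5}$$
To see this, take any sequence along which $\Psi(t,r)$ and $\Psi(t',r)$ converge in $[0,\infty]$. If both limits are $0$, or both are $\infty$, there is nothing to prove. Otherwise, continuity gives $t''$ between $t$ and $t'$ with $\Psi(t'',r)$ bounded away from $0$ and $\infty$, and we compare $t$ and $t'$ with $t''$.

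Uniformly in $r$, the probability $\mathbb P(R_{[t]}<r)$ lies between $F_{t-t^{2/3}}(r)-o(1)$ and $F_{t+t^{2/3}}(r)+o(1)$. So (5.5) with $x=0$ yields
$$\sup_{r>0}|\mathbb P(R_{[t]}<r)-F_t(r)|\to0.\tag{5.6}$$
The nonlattice assertion follows from (5.6) and Lemma 5.3, with $t=n$ and $ay=(1\pm\varepsilon)\ln n$.

Now let $F$ be a nondegenerate limit law. Put $n(k)=[e^{\sqrt{2k}}]$, $\alpha(k)=\alpha'_{n(k)}$ and $\beta(k)=\beta'_{n(k)}$. By (5.5) and (5.6), $(R_{n(k+x)}-\beta(k))/\alpha(k)$ converges in law to $F^{e^{-x}}$ for every $x$. By convergence of types, $F$ is max-stable, hence of Gumbel, Fréchet or Weibull type [18, Chapter 0].

In the last two cases we may normalize so that $F(u)^{1/e}=F(u/\lambda)$ with $\lambda\ne1$. Convergence of types then gives
$$\alpha(k+1)/\alpha(k)\to\lambda,\qquad\beta(k+1)-\beta(k)=o(\alpha(k)).$$
Since $R_n\to0$ in probability, $\alpha(k)$ and $\beta(k)$ tend to $0$. Thus $\lambda<1$, and both sequences decay exponentially in $k$. So does $R_{n(k)}$, in probability. But $n$ balls of radius $2R_n$ cover $\mathbb M$, whence $R_{n(k)}\ge c\,n(k)^{-1/b}\ge ce^{-\sqrt{2k}/b}$. This contradiction completes the proof. ∎

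### 5.2. Proof of Proposition 3.2

Fix $K>0$ and put $\delta_*=\min_{1\le q\le Ks}\delta(q)$. By $(\mathcal D)$, $s\delta_*^2\to\infty$. The points $(q\ell_i/\ell_1)_i\in(\mathbb R/\mathbb Z)^m$, $0\le q\le Ks$, are $\delta_*$-separated in the sup norm. Hence at most $(2k+3)^m$ of them satisfy $\delta(q)<(k+1)\delta_*$. For every $c>0$, it follows that
$$\sum_{1\le q\le Ks}e^{-cs\delta(q)^2}\le\sum_{k\ge1}(2k+3)^me^{-ck^2s\delta_*^2}\to0.\tag{5.7}$$

Let $Z_\tau$ be the random walk run in continuous time at rate one, so that $U(I)=\int_0^\infty\mathbb P(Z_\tau\in I)\,d\tau$. Write $\xi\ell_1/2\pi=q+x$, with $q\in\mathbb Z$ and $|x|\le1/2$. Both $|x|$ and $\delta(q)$ are at most $C\max_j\operatorname{dist}(\xi\ell_j/2\pi,\mathbb Z)$. Therefore
$$|\mathbb Ee^{i\xi Z_\tau}|=\exp\Big(-\tau\sum_jp_j(1-\cos\xi\ell_j)\Big)\le e^{-c\tau(x^2+\delta(q)^2)}.$$

Let $\varphi$ be continuous and integrable, with $\widehat\varphi$ compactly supported. Then
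$$\mathbb E\,\varphi(s(Z_\tau-z))=\frac1{2\pi s}\int\widehat\varphi(\xi/s)\,e^{-i\xi z}\,\mathbb Ee^{i\xi Z_\tau}\,d\xi.$$
Suppose $\tau\asymp s$. By (5.7), the frequencies with $q\ne0$ contribute $o(s^{-3/2})$. For $q=0$, rescale $\xi$ by $\sqrt\tau$ and use dominated convergence. Uniformly in $z$, the expectation equals
$$\frac1{s\sqrt\tau}\Big(\mathfrak n\Big(\frac{z-\chi\tau}{\sqrt\tau}\Big)\int\varphi+o(1)\Big),$$
where $\mathfrak n$ is the centered normal density of variance $\sum_jp_j\ell_j^2$.

The indicator of a bounded interval lies between two such functions $\varphi$ with arbitrarily close integrals (Selberg's functions [21]). Hence, uniformly over intervals $I$ of length $\varepsilon/s$ and left endpoint $z$,
$$\mathbb P(Z_\tau\in I)=\frac{|I|}{\sqrt\tau}\Big(\mathfrak n\Big(\frac{z-\chi\tau}{\sqrt\tau}\Big)+o(1)\Big).\tag{5.8}$$

Let $I\subset[s-L,s+L]$, fix a large $H$, and integrate over three ranges of $\tau$.

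* If $|\chi\tau-s|\le H\sqrt s$, we use (5.8). This range contributes $\frac{|I|}\chi\big(\int_{-H\sqrt\chi}^{H\sqrt\chi}\mathfrak n+o(1)\big)$.
* If $H\sqrt s<|\chi\tau-s|\le s/2$, write $Z_\tau$ as a sum of two independent copies of $Z_{\tau/2}$. When $Z_\tau\in I$, one copy deviates from its mean by at least $|\chi\tau-s|/3$. Apply Chebyshev's inequality to it and (5.8) to the other. This gives $\mathbb P(Z_\tau\in I)\le C|I|\sqrt s\,(\chi\tau-s)^{-2}$, so the range contributes at most $C|I|/H$.
* If $|\chi\tau-s|>s/2$, Chernoff's bound gives $\mathbb P(Z_\tau\in I)\le e^{-c(s+\tau)}$.

Let $s\to\infty$ and then $H\to\infty$. ∎

### 5.3. Proof of Theorem 3.3

Define the continuous, positive, nonincreasing function
$$\bar f(y)=\frac1\chi\sum_i\int_0^{\ell_i}\phi_i(y,\sigma)\,d\sigma.$$
Let $s\to\infty$ with $y\asymp s$, and fix $\varepsilon>0$. Let $J$ be either $[s-\varepsilon/s,s]$ or $[s,s+\varepsilon/s]$. By (5.1), Fubini's theorem and Proposition 3.2,
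$$\frac1{|J|}\int_Jf(y,s')\,ds'=\sum_i\int_0^{\ell_i}\phi_i(y,\sigma)\frac{U(J-\sigma)}{|J|}\,d\sigma\sim\bar f(y).$$
For $s_1\le s_2$ in $J$, monotonicity of $\Psi$ in the radius and Lemma 5.3 give
$$f(y,s_1)\le e^{b(s_2-s_1)}f\big(ye^{-b(s_2-s_1)},s_2\big)\le(1+o(1))\,e^{C\varepsilon}f(y,s_2).$$
Up to factors $e^{C\varepsilon+o(1)}$, the value $f(y,s)$ thus lies between the two averages. Letting $\varepsilon\to0$, we obtain
$$f(y,s)\sim\bar f(y)\qquad(y\asymp s\to\infty).$$
By Lemma 5.3 again, $\ln\bar f(y)\sim-ay$ and $\bar f(y+h)\sim e^{-ah}\bar f(y)$.

Let $y_n$ be the solution of $n\bar f(y_n)=y_n$, and put $c_n=ay_n$. Then $c_n\sim\ln n$. For $y=y_n+u/a$ and $e^{-bs}=y/n$, we have $y\asymp s$ and
$$\Psi(n,e^{-s})=\frac nyf(y,s)\sim\frac n{y_n}\bar f(y_n)e^{-u}=e^{-u}.$$
By (5.6), $G_n=anR_n^b-c_n$ converges in law to $\Lambda$. The last assertion follows from $R_n=\beta_n(1+G_n/c_n)^{1/b}$ and $\beta_n/(bc_n)\sim\alpha_n$. ∎

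### 5.4. Proof of Theorem 3.4

The last step above also shows that (3) implies (1). For the other implications we reduce to a coupon collector problem on the critical sets.

Let $\nu$ put mass $\rho_A^b$ at $-\ln\rho_A$ for each critical set $A$. Then
$$\nu(I)=\sum_{A\text{ primitive}}\rho_A^b\,U(I+\ln\rho_A).\tag{5.9}$$
The sum is finite, so $\nu$ is uniformly bounded on unit intervals. Put $w_t(z)=\exp(bz-ate^{-bz})$ and
$$\Sigma_t(s)=\sum_{A\text{ critical},\ \rho_A\ge e^{-s}}e^{-t\mu(A)}=\int_{[0,s]}w_t\,d\nu .$$
With $Y=ate^{-bs}$, we have
$$w_t(s-\sigma)=w_t(s)\exp\big(-b\sigma-Y(e^{b\sigma}-1)\big).\tag{5.10}$$

**Lemma 5.4.** *Let $b<1$ and fix $\gamma\in(1,1/b)$. If $s\to\infty$ and $y=te^{-bs}\asymp s$, then*
$$\Sigma_t(s)-Cs^{-2}w_t(s)\le\Psi(t,e^{-s})\le\Sigma_t(s+s^{-\gamma})+Cs^{-2}w_t(s).$$

*Proof.* Put $r=e^{-s}$. For a cell $J$, let $g_J$ be the probability that some $B(x,r)$ with $x\in J$ is vacant. There are $O(e^{bs})$ cells and $w_t(s)=e^{bs-ay}$, so we may make an error $O(s^{-2}e^{-ay})$ in each cell. By Lemma 5.2, $-\ln(1-g_J)=g_J+O(e^{-3ay/2})$. It therefore suffices to estimate $\sum_Jg_J$.

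Partition $\mathbb M$ into cylinders of diameter below $\eta r/2$ and mass at least $cr^b$. By Lemma 2.2, each critical set with $\rho_A\ge r/2$ is a union of them. So a cell contains $O(1)$ such sets. Moreover, two distinct critical sets of radius at least $r$ have a union of mass at least $(a+c)r^b$.

*Lower bound.* By (5.9), there are $O(e^{bs})$ critical sets with $\rho_A\ge r$. Those with $(1-\eta)\rho_A\ge r$ each contribute at most $\exp(-ay(1-\eta)^{-b})$ to $\Sigma_t(s)$, and can be discarded. By Lemma 2.2, each remaining one has the form $\mathbb M\cap B(x,r)$ with $x\in\mathbb M$, and so lies in a cell. Applied to the remaining sets in $J$, Bonferroni's inequality gives
$$g_J\ge\sum_{A\subset J}e^{-t\mu(A)}-O(e^{-(a+c)y}).$$

*Upper bound.* Fix $h_0\in(0,\eta/4)$ such that $(h/2)^b\ge2h$ for $0\le h\le h_0$. By scaling, continuity and compactness, there is $c_1>0$ with the following property. If $x\in J$ and $\mu(B(x,r))<(a+c_1)r^b$, then some critical set $A=\mathbb M\cap B(x_0,\rho_A)$ satisfies
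$$\|x-x_0\|+|r-\rho_A|\le h_0r.$$
Lemma 2.2 then gives $A\subset B(x,r)$, and hence $A\subset J$. A vacant ball $B(x,r)$ with $x\in J$ falls into one of three cases.

(a) Its mass is at least $(a+c_1)r^b$. By (5.3), such a ball exists with probability $O(e^{-(a+c_1/2)y})$.

(b) It contains a set $A$ as above with $\rho_A\ge re^{-s^{-\gamma}}$. Then $A$ is vacant. Summed over all cells, these events have probability at most $\Sigma_t(s+s^{-\gamma})$.

(c) It contains a set $A$ as above with $\rho_A=(1-h)r$, where $s^{-\gamma}/2\le h\le h_0$. For every $\rho\in(\rho_A,r]$ we have $\mu(B(x,\rho))\ge a\rho^b>\mu(A)$. So the compact set $\mathbb M\setminus A$ has a point $z$ with $\|z-x\|\le\rho_A$. The ball $B(z,hr)$ lies in $B(x,r)$, and it misses $A$ by Lemma 2.2.

Fix an $hr/2$-net of $J$ with $O(h^{-b})$ points. In case (c), the set $A$ and a disjoint ball of radius $hr/2$ around a net point are both vacant. For a given $A$, this has probability at most
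$$Ch^{-b}e^{-ay(1-h)^b-ay(h/2)^b}\le Ch^{-b}e^{-ay-ay(h/2)^b/2}\le Cs\,e^{-ay-cs^{1-b\gamma}}.$$
As $b\gamma<1$, and $J$ contains $O(1)$ such sets $A$, this error is admissible. ∎

#### 5.4.1. Proof that (2) implies (3)

Let $Y\asymp s$. By (5.9) and Proposition 3.2, $\nu(I)\sim(b\kappa/a)|I|$ uniformly over intervals $I\subset[s-2,s]$ of length $\varepsilon/s$.

The exponential factor in (5.10) decreases from $1$ as $\sigma$ increases from $0$. Its integral over $[0,1]$ is asymptotic to $1/(bY)$, and its upper and lower Riemann sums of mesh $\varepsilon/s$ differ by at most $\varepsilon/s$. The range $\sigma>1$ contributes $O(se^{-bY})w_t(s)$ to $\Sigma_t(s)$. Letting $s\to\infty$ and then $\varepsilon\to0$, we get
$$\Sigma_t(s)\sim\frac{\kappa}{aY}\,w_t(s)=\kappa\,t\,Y^{-2}e^{-Y}.$$
Replacing $s$ by $s+s^{-\gamma}$ changes $Y$ by $o(1)$. Lemma 5.4 thus gives $\Psi(t,e^{-s})\sim\kappa tY^{-2}e^{-Y}$. Take $t=n$ and $Y=\ln n-2\ln\ln n+\ln\kappa+u$, and apply (5.6). ∎

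#### 5.4.2. Proof that (1) implies (2)

By Proposition 3.1 and (5.6), there are $\tilde\alpha_t>0$ and $\tilde\beta_t$ such that
$$\Psi(t,\tilde\beta_t+u\tilde\alpha_t)\to e^{-u}\qquad(t\to\infty).\tag{5.11}$$
By monotonicity, the convergence is locally uniform in $u$.

Suppose $(\mathcal D)$ fails. Then, for some $K$, infinitely many $q$ satisfy $\delta(q)\le Kq^{-1/2}$. Fix a small $\varepsilon>0$, let $q\to\infty$ along these integers, and put
$$\omega=\ell_1/q,\qquad s_0=\varepsilon^3q,\qquad L=\max_i\ell_i .$$
In what follows, $c$ and $C$ do not depend on $\varepsilon$ or $q$.

*Step 1: $\nu$ charges a sparse periodic set.* Write $\ell_i/\omega\equiv e_i\pmod1$ with $|e_i|\le Kq^{-1/2}$, and put $\bar e=\chi^{-1}\sum_ip_ie_i$. Let $v_1,v_2,\dots$ be i.i.d. letters of law $(p_i)$, and set
$$W_k=\sum_{j\le k}\ell_{v_j},\qquad M_k=\sum_{j\le k}(e_{v_j}-\bar e\,\ell_{v_j}).$$
Then $W_k/\omega\equiv M_k+\bar eW_k\pmod1$. The increments of $M_k$ are centered and $O(q^{-1/2})$. By Kolmogorov's inequality,
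$$\mathbb P\Big(\max_{k\le2s_0/\min_i\ell_i}|M_k|>\varepsilon\Big)\le\frac{Cs_0}{q\varepsilon^2}=C\varepsilon\le\frac12 .$$
The walk $W$ always visits $[s_0,s_0+L]$, and $\bar eL\to0$. So for large $q$, the points $z$ of this interval with $\operatorname{dist}(z/\omega-\bar es_0,\mathbb Z)\le2\varepsilon$ have $U$-measure at least $1/2$.

Keeping one term of (5.9), we obtain an $\omega$-periodic set $E$, made of one closed interval of length $4\varepsilon\omega$ per period, such that
$$\nu(E\cap[s_0,s_0+2L])\ge c.$$

*Step 2: choice of a radius and a sample size.* If $s\to\infty$ and $\Psi(t,e^{-s})=1$, then $t\to\infty$, and $Y\asymp s$ by (5.4). By (5.10), there is a constant $c_0>0$ such that, for all these pairs with $s$ large,
$$w_t(s-\sigma)\le w_t(s)e^{-c_0s\sigma}\qquad(\sigma\ge0).$$
Define
$$N(s)=\nu\big(E\cap[s-1/s_0,s]\big),\qquad Q(s)=\int_{[0,s+2/s_0]}e^{-c_0s_0(s-z)_+}\,\nu(dz).$$
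Integrate over $s\in[s_0,s_0+2L+1]$. Step 1 gives $\int N\ge c/s_0$. Since $\nu$ is bounded on unit intervals, $\int Q\le C/s_0$. Hence some $s$ in this interval satisfies
$$N(s)\ge c\,\big(Q(s)+1/s_0\big).\tag{5.12}$$

Fix this $s$ and choose $t$ with $\Psi(t,e^{-s})=1$. Write $G(z)=\Psi(t,e^{-z})$, $w=w_t(s)$ and $N=N(s)$. For $|z-s|\le3/s_0$ we have $w_t(z)\asymp w$. Lemma 5.4 applies at such $z$, with an error $O(w/s_0^2)$, which is $o(wN)$ by (5.12). Its two inequalities give
$$c\,wN\le G(s)=1\le G(s+1/s_0)\le CwQ(s)+o(wN)\le C\,wN .$$
Therefore
$$c\le wN\le C,\qquad G(s+1/s_0)\le C,\tag{5.13}$$
and the errors in Lemma 5.4 are $o(1)$.

*Step 3: the contradiction.* By (5.11), $G(s)=1$ implies $e^{-s}=\tilde\beta_t+o(\tilde\alpha_t)$. The bound on $G(s+1/s_0)$ then implies $e^{-s}/s_0\le C\tilde\alpha_t$. So, uniformly for $z\in[s-2/s_0,s]$,
$$G(z)=\exp\big((\tilde\beta_t-e^{-z})/\tilde\alpha_t\big)+o(1),$$
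and the main term is $Cs_0$-Lipschitz on this interval.

The set $E\cap[s-1/s_0,s]$ consists of at most $2+(\ell_1\varepsilon^3)^{-1}$ closed intervals, a bound independent of $q$. Their total length is at most $C\varepsilon/s_0$. For each such interval $[z_1,z_2]$, Lemma 5.4 and $\gamma>1$ give
$$
\begin{aligned}
c\,w\,\nu([z_1,z_2])&\le\Sigma_t(z_2)-\Sigma_t(z_1-s_0^{-\gamma})\\
&\le G(z_2)-G(z_1-3s_0^{-\gamma})+o(1)\\
&\le Cs_0(z_2-z_1)+o(1).
\end{aligned}
$$
Summing, we find $wN\le C\varepsilon+o(1)$. For small $\varepsilon$, this contradicts (5.13). Theorem 3.4 is proved. ∎

### 5.5. Proof of Corollary 3.5

(1) There are real numbers $\xi_1,\xi_2$ and an integer $N\ge1$ with $N\ell_i/\ell_1\in\mathbb Z+\mathbb Z\xi_1+\mathbb Z\xi_2$ for all $i$. By Dirichlet's theorem, infinitely many $q$ satisfy $\max_j\operatorname{dist}(q\xi_j,\mathbb Z)\le q^{-1/2}$. For these, $\delta(Nq)\le Cq^{-1/2}$. So $(\mathcal D)$ fails, and Theorem 3.4 applies.

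(2) In a unit cube of vectors $(\ell_i/\ell_1)_{i\ge2}$, the set where $\delta(q)\le Kq^{-1/2}$ has measure at most $(2K)^{m-1}q^{-(m-1)/2}$. This is summable when $m\ge4$. By the Borel–Cantelli lemma, applied for each integer $K$, Assumption $(\mathcal D)$ holds almost everywhere. Now apply Theorem 3.3.

(3) Choose $\xi_1,\xi_2,\xi_3$ among the $\ell_i/\ell_1$ so that $1,\xi_1,\xi_2,\xi_3$ are linearly independent over $\mathbb Q$. These numbers are algebraic. Schmidt's theorem [19] therefore gives, for every $\varepsilon>0$ and all large $q$,
$$\max_j\operatorname{dist}(q\xi_j,\mathbb Z)\ge q^{-1/3-\varepsilon}.$$
Hence $(\mathcal D)$ holds, and Theorem 3.3 applies. ∎
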